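\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}[remark]{Example}

\title{A Short Proof of Stability in Data Sharing Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rasouli and Jordan model the exchange of data for data as a network formation game in which each agent has a complete and transitive preference over her own sets of partners. They prove that under a strict common ranking of partners (the \emph{top agent property}) and \emph{limited complementarity}, a strongly stable network on $N$ agents exists and can be found in time $O(N^2)$, counting each preference comparison as one step. We give a short, self-contained proof of this result, with the same hypotheses and the same algorithm. The idea is to let each agent choose freely from the union of her partners before and after a deviation. Her choice must be an initial segment of that union. This observation replaces both iterative replacement procedures of the original proof and the case analysis that goes with them.
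\end{abstract}

\section{Introduction}

Organizations that cannot sell their data may still be able to barter it. A hospital, for instance, may open its records to a second hospital in return for the same access. Each agreement brings useful data but has a cost in privacy, so an agent may want only a few partners. The resulting network is strongly stable if no group can benefit from making new agreements among its members while canceling any old ones it chooses.

\citet[Proposition~3.1]{RJ} show that such a network exists under two conditions. First, all agents rank potential partners in the same strict order. Second, if adding one partner hurts an agent, then so does adding any group of partners ranked no higher than that one. The network is built by a greedy algorithm, the \emph{ordered match}. This is the main existence theorem of their paper and our subject here. Their results on prices and mechanisms are independent of it.

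The work in the original proof lies in comparing an agent's partners before and after a deviation. One set is turned into the other a partner at a time. One replacement procedure handles deviations that only delete edges, and a second handles those that also add edges. The second requires cases according to how many partners are dropped and added, and according to whether the agent makes or receives the proposal.

We avoid this direct comparison. We pool the agent's old and new partners and ask which subsets of the pool she likes best. A single exchange shows that they are initial segments of the pool. For the agent who declined the first new edge, each initial segment is either a set that she held during the algorithm or a set that limited complementarity rules out. Her old partners therefore form a best subset and her new partners do not, so she will not join the deviation.

Section~\ref{sec:related} discusses earlier work and what we take from it. Section~\ref{sec:main} gives the model and the complete proof. Section~\ref{sec:ext} applies the same argument to globally ranked multilateral agreements, and Section~\ref{sec:end} concludes.

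\section{Related Work}\label{sec:related}

Three lines of work bear on the proof. We cite them for credit and context, and use none of their results as a step.

\medskip\noindent
\underline{Data exchange without money:} The closest work is \citet{RJ}, whose proof is the only earlier one that we know. We keep their algorithm, their observation that no agent's position worsens as it runs, and their device of examining the first new edge of a deviation. Our contribution is the argument that replaces their Lemma~3.2, their Corollaries~3.2.1 and~3.2.2, and the subsequent cases. Later papers study core stability in different models of data exchange, with cardinal utilities and fractional or randomized sharing \citep{Bhaskara,Akrami,Song}, and with competition among firms \citep{Tang}.

\medskip\noindent
\underline{Matching under a global ranking:} \citet{Gai} use the same greedy pass over pairs for globally ranked peers with fixed quotas, and show that it leaves no blocking pair. \citet{Abraham} study the roommates problem when the pairs themselves are globally ranked, which is the point of view we take in Section~\ref{sec:ext}. In the data sharing game the number of partners an agent wants can depend on who they are, and coalitions of every size must be considered.

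\medskip\noindent
\underline{Coalitions in many-to-many matching:} The top agent property imposes the exchange condition familiar from responsive preferences \citep{Roth}. In many-to-many markets, responsiveness does not ensure that a matching without blocking pairs resists larger coalitions \citep{Sotomayor}. Comparing two sets of partners through an agent's choice from their union is an idea of \citet{Blair}, and \citet{EO} use it in their study of setwise stability. Those two papers concern two-sided markets under substitutability conditions. We borrow the idea and combine it with the common ranking.

\section{Bidirectional Sharing: Stability of the Ordered Match}\label{sec:main}

We first state the game of \citet{RJ} and then prove their result.

\subsection{Model}

The agents are $[N]=\{1,\dots,N\}$. An outcome is a simple undirected graph $G$ on $[N]$, identified with its set of edges. An edge means that its two ends exchange data. We write $G(k)$ for the set of neighbors, or \emph{partners}, of agent $k$. Rasouli and Jordan use $S_k=G(k)\cup\{k\}$, which differs only in notation.

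\begin{assumption}[Preferences]\label{ass:pref}
Each agent $k$ has a complete and transitive preference $\succcurlyeq_k$ over the subsets of $[N]\setminus\{k\}$, with strict part $\succ_k$. She evaluates a graph $G$ by the set $G(k)$.
\end{assumption}

Indifference between sets is allowed.

\begin{definition}[Stable Outcome]\label{def:stable}
A coalition $C\subseteq[N]$ \emph{blocks} $G$ through a graph $H$ if
\begin{enumerate}
\item[(i)] every edge of $H\setminus G$ has both ends in $C$, and every edge of $G\setminus H$ has an end in $C$;
\item[(ii)] $H(k)\succcurlyeq_k G(k)$ for all $k\in C$, with strict preference for at least one $k\in C$.
\end{enumerate}
The graph $G$ is \emph{(strongly) stable} if no coalition blocks it.
\end{definition}

In particular, members of the coalition may keep any of their edges to outsiders.

\subsection{Existence of stable outcomes}

Both hypotheses refer to one numbering of the agents, from the most desirable partner $1$ to the least desirable partner $N$.

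\begin{definition}[Top Agent Property]\label{def:top}
For all distinct agents $i,j,k$ with $i<j$ and all $S\subseteq[N]\setminus\{i,j,k\}$, we have $S\cup\{i\}\succ_k S\cup\{j\}$.
\end{definition}

\begin{definition}[Limited Complementarity]\label{def:lc}
Whenever $S\succ_k S\cup\{i\}$, we also have $S\succ_k S\cup B$ for every nonempty $B\subseteq\{i,\dots,N\}\setminus(S\cup\{k\})$.
\end{definition}

The \emph{ordered match} starts from the empty graph and visits the pairs in the order
\[
\{1,2\},\{1,3\},\dots,\{1,N\},\{2,3\},\dots,\{N-1,N\}.
\]
At the pair $\{k,\ell\}$, agent $k$ \emph{declines} if her current set of partners $A$ satisfies $A\succ_k A\cup\{\ell\}$, and likewise for $\ell$. The edge is added if neither declines.

A \emph{prefix} of a set $M$ of agents is the set of its $t$ smallest elements, for some $0\le t\le|M|$.

\begin{proposition}[Rasouli and Jordan]\label{prop:main}
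Under Assumption~\ref{ass:pref}, the top agent property and limited complementarity, the ordered match returns a stable graph. It takes time $O(N^2)$, counting each preference comparison as one step.
\end{proposition}

\begin{proof}
The algorithm makes at most two comparisons per pair, which gives the running time. Let $G$ be its output. Agent $k$ meets the other agents in increasing order, so the sets she holds during the run are exactly the prefixes of $G(k)$. She never accepts a loss, and hence
\begin{equation}\label{eq:prefix}
G(k)\succcurlyeq_k P\quad\text{for every prefix $P$ of $G(k)$.}
\end{equation}

Suppose that $C$ blocks $G$ through $H$, and let $U=G\cup H$. Call a subset of $U(k)$ a \emph{favorite} of $k$ if she weakly prefers it to every subset of $U(k)$. Every favorite is a prefix of $U(k)$: if it contained $j$ and omitted some $i<j$ in $U(k)$, then by the top agent property replacing $j$ with $i$ would improve it. A prefix of $U(k)$ that lies in $G(k)$ is also a prefix of $G(k)$. So \eqref{eq:prefix} gives
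\begin{equation}\label{eq:fav}
\text{if some favorite of $k$ is contained in $G(k)$, then $G(k)$ is a favorite of $k$.}
\end{equation}

If $U=G$, then \eqref{eq:fav} applies to every agent and nobody strictly prefers $H$. Hence $U\ne G$. Let $\{k,\ell\}$ be the first edge of $U\setminus G$ that the algorithm visits, named so that $k$ declined it. Then $k\in C$ and $\ell\in H(k)$. Since $U$ and $G$ agree on all earlier pairs, the set that $k$ held when she declined was
\[
A=\{j\in U(k):j<\ell\}\subseteq G(k).
\]
By limited complementarity, she strictly prefers $A$ to every longer prefix of $U(k)$, so all her favorites lie in $A$. Therefore $G(k)$ is a favorite, by \eqref{eq:fav}, while $H(k)$ is not, because it contains $\ell$. Thus $G(k)\succ_k H(k)$, contradicting $k\in C$.
\end{proof}

The next two examples are not needed for the proof. The first shows that the ranking must be strict, as it is in Definition~3.3 of \citet{RJ}. This effect of ties is well known for the roommates problem \citep[see][]{Abraham}. The second shows that limited complementarity cannot be omitted.

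\begin{example}[Ties in the ranking]
Take three agents, each of whom is indifferent between the other two, prefers one partner to none, and prefers none to two. Limited complementarity holds, and so does Definition~\ref{def:top} with $\succcurlyeq_k$ in place of $\succ_k$. Any pair blocks the empty graph. A graph with one edge is blocked by the isolated agent together with either end of the edge, who switches partners. Any other graph is blocked by an agent with two partners, who drops one. No graph is stable.
\end{example}

\begin{example}[Unrestricted complementarity]
The top agent property holds for the preferences
\begin{gather*}
\{2\}\succ_1\{3\}\succ_1\{2,3\}\succ_1\emptyset,\\
\{1,3\}\succ_2\emptyset\succ_2\{1\}\succ_2\{3\},\qquad
\{1,2\}\succ_3\emptyset\succ_3\{1\}\succ_3\{2\}.
\end{gather*}
In a stable graph neither agent $2$ nor agent $3$ has exactly one partner. This leaves the empty graph and the triangle. All three agents block the empty graph by forming the triangle, and agent $1$ blocks the triangle by dropping agent $3$.
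\end{example}

\section{Extension to Multilateral Agreements}\label{sec:ext}

The proof uses the top agent property only to see that favorites are prefixes. It also makes no use of the fact that an edge has two ends. We record what this yields.

Let $X$ be a finite, linearly ordered set of possible agreements, each with a nonempty set of participants. An outcome is a set $G\subseteq X$, and $G(k)$ now denotes the agreements in $G$ in which $k$ participates. Each agent $k$ has a complete and transitive preference over the subsets of $X(k)$. Stability is as in Definition~\ref{def:stable}: the coalition must contain all participants of each new agreement and some participant of each canceled one. Prefixes are taken in the order of $X$.

\begin{proposition}\label{prop:ext}
Suppose that for every agent $k$:
\begin{enumerate}
\item[(a)] for every $M\subseteq X(k)$, each most preferred subset of $M$ is a prefix of $M$;
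\item[(b)] if $x\in X(k)$ comes after every element of $A\subseteq X(k)$ and $A\succ_k A\cup\{x\}$, then $A\succ_k A\cup B$ for every $B\subseteq X(k)$ whose first element is $x$.
\end{enumerate}
Start from the empty outcome, visit $X$ in order, and add each agreement unless doing so makes a participant strictly worse off. The resulting outcome $G$ is stable.
\end{proposition}

\begin{proof}
Statement \eqref{eq:prefix} holds as before. Suppose that $C$ blocks $G$ through $H$, let $U=G\cup H$, and define favorites as before. They are prefixes by (a), so \eqref{eq:fav} holds and $U\neq G$. The first $x\in U\setminus G$ was declined by a participant $k\in C$ who held $A=\{y\in U(k):y<x\}\subseteq G(k)$. By (b), all her favorites lie in $A$. So $G(k)$ is a favorite and $H(k)$, which contains $x$, is not. This contradicts $k\in C$.
\end{proof}

\section{Conclusions}\label{sec:end}

Under the top agent property and limited complementarity, the strong stability of the ordered match follows from one observation: an agent's best choices among her old and new partners together are prefixes. This gives the theorem of Rasouli and Jordan in full, with each of the two hypotheses used once. The same argument applies to globally ranked multilateral agreements under the two conditions of Proposition~\ref{prop:ext}.

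\begin{thebibliography}{99}

\bibitem[Abraham et~al.(2008)]{Abraham}
Abraham, D.~J., Levavi, A., Manlove, D.~F., and O'Malley, G. (2008).
The stable roommates problem with globally ranked pairs.
\emph{Internet Mathematics}, 5(4):493--515.

\bibitem[Akrami et~al.(2024)]{Akrami}
Akrami, H., Chaudhury, B.~R., Garg, J., and Murhekar, A. (2024).
On the theoretical foundations of data exchange economies.
arXiv:2412.01968.

\bibitem[Bhaskara et~al.(2024)]{Bhaskara}
Bhaskara, A., Gollapudi, S., Im, S., Kollias, K., Munagala, K., and Sankar, G.~S. (2024).
Data exchange markets via utility balancing.
arXiv:2401.13053.

\bibitem[Blair(1988)]{Blair}
Blair, C. (1988).
The lattice structure of the set of stable matchings with multiple partners.
\emph{Mathematics of Operations Research}, 13(4):619--628.

\bibitem[Echenique and Oviedo(2006)]{EO}
Echenique, F. and Oviedo, J. (2006).
A theory of stability in many-to-many matching markets.
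\emph{Theoretical Economics}, 1(2):233--273.

\bibitem[Gai et~al.(2007)]{Gai}
Gai, A.-T., Mathieu, F., Reynier, J., and de~Montgolfier, F. (2007).
Stratification in P2P networks: Application to BitTorrent.
In \emph{Proceedings of ICDCS}. arXiv:cs/0612130.

\bibitem[Rasouli and Jordan(2021)]{RJ}
Rasouli, M. and Jordan, M. (2021).
Data sharing markets.
arXiv:2107.08630.

\bibitem[Roth(1985)]{Roth}
Roth, A.~E. (1985).
The college admissions problem is not equivalent to the marriage problem.
\emph{Journal of Economic Theory}, 36(2):277--288.

\bibitem[Song et~al.(2025)]{Song}
Song, J., Kulkarni, P., Shahkar, P., and Chaudhury, B.~R. (2025).
On the existence and complexity of core-stable data exchanges.
arXiv:2509.16450.

\bibitem[Sotomayor(1999)]{Sotomayor}
Sotomayor, M. (1999).
Three remarks on the many-to-many stable matching problem.
\emph{Mathematical Social Sciences}, 38(1):55--70.

\bibitem[Tang et~al.(2026)]{Tang}
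Tang, Y.~B., Song, J., Chaudhury, B.~R., and Mehta, R. (2026).
The stability of data exchange in competitive markets.
arXiv:2611.01468.

\end{thebibliography}

\end{document}
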